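\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Ls}{\mathcal{L}_{\mathrm{spec}}}
\newcommand{\Hs}{H_{\mathrm{spec}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newtheorem{theorem}{Theorem}
\newenvironment{restated}[2]{%
  \begin{trivlist}\item[\hskip\labelsep\bfseries Theorem~\ref{#1} (#2).]\itshape
}{\end{trivlist}}

\title{Spectral Recovery through a Single Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does matching a centered kernel determine an embedding? The spectral recovery theorem of Molin, Peng, Bagatella and Balestriero says that their spectral alignment loss is minimized exactly by the spectral embedding of the target, up to an orthogonal map and positive row scalings. Their proof first undoes the centering by a trace computation and then quotes the uniqueness of Gram factorizations. We prove the full theorem without either step. At zero loss, a rotated copy of the spectral embedding is an orthogonal projection of the rescaled embedding. The two have the same norm, so by Pythagoras they are equal. The proof needs no lemma, gives the rotation by a formula, and uses only an $m\times m$ block of the zero-loss condition, where $m$ is the rank of the target.
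\end{abstract}

\section{Introduction}

A representation objective is easiest to interpret when all of its minimizers are known. \citet{molin} train the world model SpecWM by matching the centered Gram matrix of a \emph{student} encoder to a \emph{teacher} kernel. Their main theoretical result, spectral recovery (their Theorem~1), lists the minimizers of this loss. Their results on linear probing, nuisance invariance and kernel dominance all rest on that theorem or on its proof.

That proof has two stages. The first (their Lemma~1.1) compares traces to show that the rescaled embeddings have mean zero, and deduces that their uncentered Gram matrix equals the target. The second (their Lemma~1.2) invokes, without proof, the fact that two matrices of the same size with the same Gram matrix differ by an orthogonal factor.

The two stages contain the same task twice. The first shows that the student has no component along the constant vector. The usual proof of the quoted fact then shows that the student has no component in the null space of the target. But this null space already contains the constant vector. We remove all of it at once, by one comparison of norms, and never need to compute the uncentered Gram matrix.

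This paper makes three contributions:
\begin{enumerate}
  \item We give a direct proof of spectral recovery under the original hypotheses (Appendix~\ref{proof:recovery}). It uses only the completion of an orthonormal set to a basis and the Pythagorean theorem.
  \item The same proof shows that agreement with the teacher on its retained eigenvectors already forces global optimality.
  \item As supplements, we give short proofs of two further results of \citet{molin}: linear recoverability and the successor-measure limit, the latter under weaker hypotheses.
\end{enumerate}

\section{Related Work}

\textbf{Spectral descriptions of optima} are known for many self-supervised losses. \citet{haochen} obtain one for a contrastive loss from the Eckart--Young--Mirsky theorem, and \citet{balestriero} treat VICReg, SimCLR and Barlow Twins. The loss considered here combines centering with prescribed row lengths, and the only earlier proof we know for it is that of \citet{molin}. The three theorems below are theirs, apart from the weakened hypotheses that we point out. So is the idea of exploiting the total norm fixed by the rescaling: their trace computation can be read as Pythagoras for the centering projection. Our change is to use a projection that finishes the whole proof.

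\textbf{Classical scaling} recovers a point configuration from a double-centered matrix \citep{torgerson,gower}. In that literature, double centering is known to be injective on symmetric matrices with zero diagonal \citep{critchley}. Applied to the difference between the student's Gram matrix and the target, this fact could replace the first stage of the original proof. The second stage would remain. We do not use this fact.

\textbf{Gram factorizations} are unique up to an orthogonal factor \citep[Section~7.3]{horn}. We do not invoke this theorem, but we borrow the textbook formula $v=A^\top u/s$ behind it, which produces a right singular vector from a left one. The matrix $V$ below is this formula in block form. \citet{arias} build the rotation in their Procrustes perturbation bound from the same kind of product, the pseudoinverse of one configuration times the other.

\section{Preliminaries}
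\label{sec:prelim}

We work in the setting of \citet{molin}. Let $K\in\R^{n\times n}$ be a symmetric teacher kernel and let $C=I-\frac1n\mathbf 1\mathbf 1^\top$, so that $C=C^\top=C^2$. The Gram matrix of $A$ is $AA^\top$.

\textbf{The target.} Let $\lambda_1,\dots,\lambda_m>0$, with $m\ge1$, be the retained eigenvalues of $CKC$, and let the columns of $U\in\R^{n\times m}$ be corresponding orthonormal eigenvectors. For a tempering exponent $\alpha\in[0,1]$, put $s_\ell=(n\lambda_\ell^\alpha/\sum_{j\le m}\lambda_j^\alpha)^{1/2}>0$ and $\Sigma=\diag(s_1,\dots,s_m)$. The target and its spectral embedding in dimension $d\ge m$ are
\begin{equation}
  K^\alpha=U\Sigma^2U^\top,\qquad \Hs=[\,U\Sigma\;\;0\,]\in\R^{n\times d}.
\end{equation}
Each column $u_\ell=\lambda_\ell^{-1}CKCu_\ell$ of $U$ lies in the range of $C$, so $CU=U$.

\textbf{The loss.} An embedding table is a matrix $H\in\R^{n\times d}$ with nonzero rows $h_i$. Its rescaling $\bar H$, with rows $\bar h_i$, and its loss are given by
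\begin{equation}
  \bar h_i=\sqrt{K^\alpha_{ii}}\,\frac{h_i}{\norm{h_i}},\qquad
  \Ls(H)=\norm{C\bar H\bar H^\top C-K^\alpha}_F^2 .
  \label{eq:loss}
\end{equation}

\section{Method}

\textbf{Reading off the rotation.} If $\bar H=\Hs Q$ is to hold, the first $m$ rows of $Q$ must form the matrix $V=\Sigma^{-1}U^\top\bar H$. We take this as a definition. Centering does not affect $V$, because $U^\top C=U^\top$, and zero loss makes the rows of $V$ orthonormal.

\textbf{Comparing norms.} With this choice, $\Hs Q$ is the projection $UU^\top\bar H$ of the student onto the teacher's eigenvectors. The rescaling gives $\bar H$ exactly the norm of $\Hs Q$, so the projection has discarded nothing. Table~\ref{tab:steps} compares the two proofs.

\begin{table}[h]
\centering
\caption{Steps from zero loss to $\bar H=\Hs Q$. Steps marked $\dagger$ make up the usual proof of the Gram factorization fact, which the original proof quotes.}
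\label{tab:steps}
\smallskip
\begin{tabular}{lll}
\toprule
Step & \citet{molin} & This paper\\
\midrule
$\bar H$ has mean zero & trace computation & not needed\\
$\bar H\bar H^\top=K^\alpha$ & from the previous step & not needed\\
Construct $Q$ & quoted$^\dagger$ & Equation~\ref{eq:orthonormal}\\
$\bar H$ has no component outside $\col(U)$ & quoted$^\dagger$ & Equation~\ref{eq:pythagoras}\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}

We now state the results and comment on them. Appendix~\ref{proofs} proves them in the same order.

\subsection{One projection determines the optimum}

\begin{theorem}[Spectral recovery; \citealp{molin}, Theorem~1]
\label{thm:recovery}
Let $m\le d$ and let every $K^\alpha_{ii}$ be positive. The minimum of $\Ls$ is $0$, and $H$ attains it if and only if
\begin{equation}
  H=\diag(c)\,\Hs\,Q
  \label{eq:minimizers}
\end{equation}
for some $c\in\R^n_{>0}$ and some orthogonal $Q\in\R^{d\times d}$.
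\end{theorem}

The proof uses zero loss only once, to obtain
\begin{equation}
  U^\top\bar H\bar H^\top U=\Sigma^2 .
\end{equation}
These $m(m+1)/2$ scalar equations are therefore equivalent to global optimality, however large $n$ is. The identity $\bar H\bar H^\top=K^\alpha$, which \citet{molin} reuse for nuisance invariance and kernel dominance, now follows at the end from $\bar H=\Hs Q$.

\subsection{Label kernels give exact probes}

When the teacher is built from labels, every optimal embedding has the same column space as the labels.

\begin{theorem}[Linear recoverability; \citealp{molin}, Theorem~2]
\label{thm:probe}
Let $Y\in\R^{n\times p}$ have unit rows, zero column sums and rank at most $d$. Take $K=YY^\top$ and $\alpha=1$, and retain every positive eigenvalue. If $H$ minimizes $\Ls$ among tables whose rows have length $\sqrt d$, then $Y=HW$ for some $W\in\R^{d\times p}$.
\end{theorem}

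\subsection{Temporal targets need only irreducibility}

One theorem of \citet{molin} is independent of spectral recovery, and it too has a short proof. Let $(x_t)_{t\ge0}$ be an irreducible Markov chain on a finite set, with transition matrix $P$ and stationary distribution $\mu$. Fix $\gamma\in(0,1)$, and draw $(i,j)$ uniformly from $\{0,\dots,T-1\}^2$, independently of the chain. The successor measure and the expected teacher similarity are
\begin{equation}
  M(x,x')=\sum_{t\ge0}\gamma^tP^t(x,x'),\qquad
  R_T(x,x')=\mathbb E\big[\gamma^{|i-j|}\,\big|\,x_i=x,\ x_j=x'\big].
\end{equation}

\begin{theorem}[Population target; cf.\ \citealp{molin}, Theorem~4]
\label{thm:population}
For any initial distribution and any states $x,x'$,
\begin{equation}
  \lim_{T\to\infty}T\,R_T(x,x')
  =\frac{M(x,x')}{\mu(x')}+\frac{M(x',x)}{\mu(x)}-\frac{\mathbf 1[x=x']}{\mu(x)} .
  \label{eq:population}
\end{equation}
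For a reversible chain, the limit equals $\big(2M(x,x')-\mathbf 1[x=x']\big)/\mu(x')$.
\end{theorem}

The original statement also assumes aperiodicity and $x_0\sim\mu$. We keep its division into a numerator and a denominator, but work with visit frequencies in place of the distribution of the lag $j-i$. Neither assumption is then needed.

\section{Conclusion}

Spectral recovery reduces to the fact that an orthogonal projection fixes any vector whose length it preserves. Matching the teacher on its own eigenvectors uses up all the norm that the rescaling allows the student. This accounts at once for the centering and for uniqueness up to rotation. Like the original theorem, the argument concerns the rescaled loss with $m\le d$. It does not describe the optima when $m>d$ or when the rescaling is omitted.

\subsection*{AI use statement}
The text and proofs of this paper were produced by an AI model. They have not been checked with a proof assistant.

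\begin{thebibliography}{9}

\bibitem[Arias-Castro et~al.(2020)]{arias}
E.~Arias-Castro, A.~Javanmard, and B.~Pelletier.
Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning.
\emph{Journal of Machine Learning Research}, 21, 2020. arXiv:1810.09569.

\bibitem[Balestriero and LeCun(2022)]{balestriero}
R.~Balestriero and Y.~LeCun.
Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods.
In \emph{NeurIPS}, 2022. arXiv:2205.11508.

\bibitem[Critchley(1988)]{critchley}
F.~Critchley.
On certain linear mappings between inner-product and squared-distance matrices.
\emph{Linear Algebra and its Applications}, 105:91--107, 1988.

\bibitem[Gower(1966)]{gower}
J.~C. Gower.
Some distance properties of latent root and vector methods used in multivariate analysis.
\emph{Biometrika}, 53:325--338, 1966.

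\bibitem[HaoChen et~al.(2021)]{haochen}
J.~Z. HaoChen, C.~Wei, A.~Gaidon, and T.~Ma.
Provable guarantees for self-supervised deep learning with spectral contrastive loss.
In \emph{NeurIPS}, 2021. arXiv:2106.04156.

\bibitem[Horn and Johnson(2013)]{horn}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}. Cambridge University Press, second edition, 2013.

\bibitem[Molin et~al.(2026)]{molin}
H.~Molin, W.~Peng, M.~Bagatella, and R.~Balestriero.
World modeling through spectral alignment.
arXiv:2610.15429, 2026.

\bibitem[Norris(1997)]{norris}
J.~R. Norris.
\emph{Markov Chains}. Cambridge University Press, 1997.

\bibitem[Torgerson(1952)]{torgerson}
W.~S. Torgerson.
Multidimensional scaling: I. Theory and method.
\emph{Psychometrika}, 17:401--419, 1952.

\end{thebibliography}

\appendix

\section{Full Proofs}
\label{proofs}

\subsection{Proof of Theorem~\ref{thm:recovery}}
\label{proof:recovery}

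Recall from Section~\ref{sec:prelim} that $K^\alpha=U\Sigma^2U^\top$, $\Hs=[\,U\Sigma\;\;0\,]$, $U^\top U=I_m$ and $CU=U$.

\begin{restated}{thm:recovery}{Spectral recovery}
Let $m\le d$ and let every $K^\alpha_{ii}$ be positive. The minimum of $\Ls$ is $0$, and $H$ attains it if and only if $H=\diag(c)\Hs Q$ for some $c\in\R^n_{>0}$ and some orthogonal $Q\in\R^{d\times d}$.
\end{restated}

\begin{proof}
For any orthogonal $Q$, the matrix $\Hs Q$ has Gram matrix $K^\alpha$, so its rows have the lengths $\sqrt{K^\alpha_{ii}}>0$ that the rescaling imposes. Hence every $H=\diag(c)\Hs Q$ has $\bar H=\Hs Q$ and loss $\norm{CK^\alpha C-K^\alpha}_F^2=0$.

Conversely, let $\Ls(H)=0$ and put $V=\Sigma^{-1}U^\top\bar H\in\R^{m\times d}$. Since $U=CU$,
\begin{equation}
  VV^\top=\Sigma^{-1}U^\top\big(C\bar H\bar H^\top C\big)U\Sigma^{-1}
  =\Sigma^{-1}U^\top K^\alpha U\Sigma^{-1}=I_m .
  \label{eq:orthonormal}
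\end{equation}
So $V$ forms the first $m$ rows of an orthogonal matrix $Q$. Then $\Hs Q=U\Sigma V=UU^\top\bar H$ is an orthogonal projection of $\bar H$, and it has the same row lengths as $\bar H$. By Pythagoras,
\begin{equation}
  \norm{\bar H-\Hs Q}_F^2=\norm{\bar H}_F^2-\norm{\Hs Q}_F^2=0 .
  \label{eq:pythagoras}
\end{equation}
Thus $H=\diag(c)\Hs Q$ with $c_i=\norm{h_i}/\sqrt{K^\alpha_{ii}}>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:probe}}

\begin{proof}
Here $CKC=YY^\top$ has trace $n$, so $K^\alpha=YY^\top$. This target has unit diagonal and rank $m\le d$. By Theorem~\ref{thm:recovery}, the admissible table $\sqrt d\,\Hs$ has zero loss. Hence $H$ also has zero loss and takes the form in Equation~\ref{eq:minimizers}, where the row lengths force $c_i=\sqrt d$. It follows that $HH^\top=d\,YY^\top$. Since $\col(A)=\col(AA^\top)$ for every real matrix $A$, we get $\col(H)=\col(Y)$.
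\end{proof}

\subsection{Proof of Theorem~\ref{thm:population}}

Let $\hat\mu_T(x)$ be the fraction of times $t<T$ at which $x_t=x$. We use the ergodic theorem \citep[Theorem~1.10.2]{norris}: for a finite irreducible chain with any initial distribution, $\hat\mu_T(x)\to\mu(x)>0$ almost surely.

\begin{proof}
For fixed times $a,b\ge0$, write $p_{ab}=\Pr(x_a=x,\ x_b=x')$. Since $\sum_{a,b<T}p_{ab}=T^2\,\mathbb E[\hat\mu_T(x)\hat\mu_T(x')]$,
\begin{equation}
  T\,R_T(x,x')=\frac{\frac1T\sum_{a,b<T}\gamma^{|a-b|}\,p_{ab}}{\mathbb E[\hat\mu_T(x)\,\hat\mu_T(x')]} .
\end{equation}
By bounded convergence, the denominator tends to $\mu(x)\mu(x')>0$. In particular, $R_T(x,x')$ is defined for large $T$.

The Markov property gives $\sum_{b\ge a}\gamma^{b-a}p_{ab}=\Pr(x_a=x)\,M(x,x')$. Sum this over $a<T$. The terms with $b\ge T$ total at most $\gamma/(1-\gamma)^2$, so the pairs $a\le b$ contribute
\[
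  \mathbb E[\hat\mu_T(x)]\,M(x,x')+O(1/T)\;\longrightarrow\;\mu(x)M(x,x')
\]
to the numerator. By symmetry, the contribution of the pairs $a\ge b$ tends to $\mu(x')M(x',x)$. The pairs $a=b$ have been counted twice, and their contribution tends to $\mu(x)\mathbf 1[x=x']$. Subtracting it and dividing by $\mu(x)\mu(x')$ gives Equation~\ref{eq:population}.

If the chain is reversible, then $\diag(\mu)P^t$ is symmetric for every $t$. Hence $\mu(x)M(x,x')=\mu(x')M(x',x)$, and the first two terms of the limit are equal.
\end{proof}

\end{document}
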